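# Meeting Every Hard Peak Age-of-Information Deadline Online on Unequal and Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates with adversarial arrival times, sizes and deadlines share $m$ channels of unequal rates. We ask what extra resources a causal scheduler needs to meet every deadline whenever a clairvoyant scheduler can. For arbitrary fixed rates, we prove that an absolute constant number of copies of each channel suffices, with no increase in any rate. In scheduling terms, preemptive deadline scheduling on uniformly related machines admits $O(1)$ machine augmentation. The best published bound is $O(\log\log m)$ and covers only equal rates. When an adversary also changes the rates in every slot, we determine the trade-off up to a constant factor: with $K$ copies and a rate boost $\gamma\ge2$, the threshold is $K\gamma^2=\Theta(m)$. Both results give hard peak Age-of-Information (AoI) safety without any viability assumption on the scheduler's own trajectory. One more copy of the channels adds $O(\sqrt T)$ regret for monotone convex losses.

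## I. Introduction

A networked controller is safe only while its information is recent. The Age of Information [2] measures the time since the newest delivered sample was taken, and a hard real-time system must keep it below a threshold at all times. Zhang and Mo [1] enforce such thresholds in a fluid model by projecting a learner's proposal onto a safe set. They assume that this set is non-empty at every state their algorithm reaches. Earlier decisions can make the set empty even on a trace that another scheduler handles safely. The natural premise is weaker: *some* safe schedule exists. We ask what it costs to be safe under that premise alone.

For packetized updates, this is an online deadline scheduling problem. Extra resources are needed already on two equal channels [9]. For fixed equal rates, doubling the rates suffices [3]. Adding channels is much less helpful, because an update can use only one channel at a time. Phillips et al. [3] left open whether a constant factor more channels suffices. The published bounds are $O(\log m)$ [4], $O(\log m/\log\log m)$ [5] and $O(\log\log m)$ [6]. All three assume equal rates.

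Unequal rates add two difficulties. Rates cannot be rounded down, since an update may have almost no slack. Also, a clairvoyant scheduler can put an update on a fast channel now in order to pause it during a later burst, and a causal scheduler cannot tell which updates will need this.

We decompose the channels into equal-rate layers and split each update among the layers by an explicit formula. The formula looks only at the update's required average rate. We show that it nevertheless loads every layer within a constant factor of capacity. Each layer is then scheduled with a tree of pause budgets.

**Table I.** Guarantees of zero deadline misses with $K$ copies of each channel and rates multiplied by $\gamma$.

| Method | Channel rates | Premise | Extra resources |
|---|---|---|---|
| Projection shield [1] | adversarial, fluid AoI | own trajectory is viable | none |
| Earliest deadline first [3] | equal, fixed | offline feasible | $K=1$, $\gamma=2-1/m$ |
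| Im et al. [6] | equal, fixed | offline feasible | $K=O(\log\log m)$, $\gamma=1$ |
| Theorem 1 | arbitrary, fixed | offline feasible | $K=O(1)$, $\gamma=1$ |
| Theorem 2 | adversarial | offline feasible | $K\gamma^2=\Theta(m)$ for $\gamma\ge2$ |

The paper makes three contributions.

- **Constant expansion for every rate profile.** A deterministic causal scheduler meets all deadlines on $O(1)$ copies of any system of channels (Theorem 1). On a Gaussian multiple-access channel, this means a constant factor more bandwidth and no more power (Corollary 1).
- **Matching bounds under adversarial fading.** The condition $K\gamma^2\ge8m$ is sufficient when $\gamma\ge2$, and $K\gamma^2\ge(m-1)/6$ is necessary (Theorem 2). Without extra channels, the optimal boost is $\Theta(\sqrt m)$.
- **Learning without viability.** Either scheduler can shield a no-regret learner (Corollary 2).

## II. Related Work

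### A. AoI Scheduling

Banerjee et al. [10] study competitive ratios for AoI costs on adversarial channels. With one reliable channel and unit updates generated at will, hard age thresholds give the offline pinwheel problem; see Kleinberg and Mishra [11]. Our model tracks the actual age of exogenous packets. It differs from the affine recursion of [1], and it does not include the common observations allowed there.

### B. Constrained Online Convex Optimization

Long-term methods such as [13] bound cumulative violation and permit individual misses. We take from [1] the separation of a learner from a safety shield. The learner is standard online gradient descent [12].

### C. Hard Real-Time Scheduling

The closest works are Chen, Megow and Schewior [4] and Im, Moseley, Pruhs and Stein [6]. The former also obtain constant bounds for laminar and agreeable windows. We borrow four ideas from [4]: separating loose from tight jobs, scanning jobs in reverse release order, indexing pause budgets by the number of running jobs, and certifying overload by a set of times. The layer split, the tree of budgets and its randomized analysis are the additions made here.

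Lam and To [8] trade speed against machines for fixed equal rates. Funk, Goossens and Baruah [7] analyze earliest deadline first (EDF) on unequal machines through the fastest and total offline speeds. Our upper bound under fading uses the same two quantities. We know of no earlier bound for general unequal rates that depends only on $m$ and uses no extra speed.

## III. Problem Setup

We write $[x]_+=\max\{x,0\}$. A *time set* is a finite union of bounded intervals, and $|U|$ is its length. Inclusions between time sets ignore null sets.

### A. System Model and Task Definition

There are $m$ channels and finitely many updates. Update $j$ has release time $r_j$, deadline $d_j$, window $I_j=[r_j,d_j)$ and size $p_j>0$. Updates are numbered in release order. A link gain that is known at release and constant over the window can be absorbed into $p_j$.

At any time, each channel carries at most one update and each update uses at most one channel. Preemption and migration are free, and schedules are piecewise constant. A schedule is *safe* if each update $j$ receives service at least $p_j$ within $I_j$. We consider two models.

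- **Fixed rates.** The rates $s_1\ge\dots\ge s_m>0$ are known. We set $s_i=0$ for $i>m$.
- **Adversarial fading.** Releases and deadlines are integers. A rate vector $s(t)\in\mathbb R_{\ge0}^m$ is revealed at the start of slot $[t,t+1)$ and holds throughout it. Slots may be time-shared.

The *$(K,\gamma)$-system* has $K$ copies of every channel, with all rates multiplied by $\gamma\ge1$. The task is to produce a safe schedule causally on this system.

### B. Assumptions

**Assumption 1 (Causality).** The scheduler learns of update $j$, including $p_j$ and $d_j$, at time $r_j$.

**Assumption 2 (Offline feasibility).** The trace has a safe schedule on the original $m$ channels.

Assumption 2 concerns the trace alone and does not involve the scheduler's decisions.

## IV. The Split-and-Pause Algorithm

This section treats fixed rates.

### A. Splitting an Update Among Layers

For $k\ge1$, define
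$$\sigma_k=s_{2^{k-1}},\qquad \Delta_k=\sigma_k-\sigma_{k+1},\qquad C_k=\sum_{i\le k}2^i\Delta_i,\qquad W_k=2^kC_k .$$
Layer $k$ represents $2^k$ machines of rate $\Delta_k$, so $C_k$ is the capacity of the first $k$ layers. Let $k_0$ be the first index with $\Delta_{k_0}>0$. Layer indices range over $k\ge k_0$, and $C_{k_0-1}=W_{k_0-1}=0$. Note that $\sum_k\Delta_k=s_1$ and $W_{k+1}\ge2W_k$.

Assumption 2 gives $\delta_j:=p_j/|I_j|\in(0,s_1]$. Hence there is a unique $y_j\ge0$ with
$$\sum_k\Delta_ku_{jk}=\delta_j,\qquad u_{jk}:=\frac{W_k}{W_k+y_j}. \tag{1}$$
Update $j$ asks to be *on* in layer $k$ for time $u_{jk}|I_j|$. Its *base* $b_j$ is the least layer $b$ with $W_b\ge y_j$, so
$$W_{b_j-1}\le y_j\le W_{b_j}. \tag{2}$$
It is *loose* in layers $k<b_j$, where $u_{jk}<1/2$, and *tight* in layers $k\ge b_j$.

### B. The Bucket Rule

The rule takes a power of two $\mu=2^L$ and updates with pause allowances $\ell_j\ge0$. Arrange the dyadic blocks of $\{0,\dots,\mu-1\}$ in a binary tree. A block $B$ at depth $e$ has $\mu2^{-e}$ elements. For each such block, update $j$ has an initially empty bucket of volume
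$$V_j(B)=\tfrac12\,4^{-e}\ell_j .$$

At time $t$, scan the updates with $t\in I_j$ in decreasing order of index. Keep a counter $c$, initially zero. For each update, inspect its buckets on the path from the root to the leaf $\{c\}$.

- If one of them is not full, the update pauses and fills the shallowest such bucket at unit rate.
- Otherwise the update is on, and $c$ increases by one.

If $c$ reaches $\mu$, the scan stops and the rule *overflows*. The volumes of update $j$ sum to at most $\ell_j$. Without overflow, it is therefore on for time at least $|I_j|-\ell_j$.

> **Algorithm 1: Split-and-Pause**
>
> 1. When update $j$ arrives, compute $y_j$ from (1).
> 2. In each layer $k$ with $\Delta_k>0$:
>    - run the loose requests by EDF on $2^{k+12}$ virtual unit machines;
>    - run the tight requests by the bucket rule with $\mu=2^{k+17}$ and $\ell_j=(1-u_{jk})|I_j|$.
> 3. If $k$ is the least layer in which $j$ is currently on, give $j$ a copy of a channel with index in $(2^{k-2},2^{k-1}]$.

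### C. Implementation Considerations

The layers are simulations and continue even if the physical update finishes early. EDF breaks ties by index. Decisions change only at a release, a deadline, an EDF completion or the filling of a bucket. There are $O(m)$ such events per update.

## V. Main Results

We first relate deadlines to AoI (§V-A) and prove two elementary tools (§V-B). We then analyze the bucket rule (§V-C) and the split (§V-D), and combine them (§V-E). Fading and learning follow (§V-F and §V-G).

### A. AoI-to-Deadline Reduction

**Lemma 1.** *Let a sensor with age threshold $D$ take samples at times $g_0<\dots<g_n$, with sample $0$ available at the controller at time $g_0$. Put $d_k=g_{k-1}+D$, and suppose that $g_k<d_k\le g_{k+1}$ whenever these are defined. The age is at most $D$ throughout $[g_0,g_n+D]$ if and only if each sample $k\ge1$ is delivered by $d_k$.*

*Proof.* Once delivered, sample $k$ keeps the age at most $D$ until $g_k+D$, when the next sample is due. Conversely, suppose sample $k$ is unfinished at $d_k$. For a short time afterwards, no sample of index at least $k$ has been delivered. The age then exceeds $d_k-g_{k-1}=D$. ∎

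Sample $k$ is thus an update with window $[g_k,d_k)$. Every list of updates arises this way, using one sensor per update.

### B. Dilation and Loose Requests

The first tool is a form of the rising-sun lemma.

**Lemma 2 (Dilation).** *For each time set $U$ and $\lambda\ge1$, there is a time set $U'$ with $|U'|\le2\lambda|U|$ such that every interval $I$ satisfies*
$$|U'\cap I|\ge\min\{|I|,\ \lambda|U\cap I|\}.$$

*Proof.* Feed a queue with fluid at rate $\lambda$ during $U$, and drain it at rate one. Its busy set has length $\lambda|U|$. Do the same with time reversed, and let $U'$ be the union of the two busy sets.

If $I\not\subseteq U'$, both queues are empty at some $x\in I$. The forward queue drains, within $I$ and left of $x$, all fluid arriving in that part of $I$. The backward queue does the same to the right of $x$. Thus $|U'\cap I|\ge\lambda|U\cap I|$. ∎

The second tool is a version of the known EDF bound for loose jobs [4].

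**Lemma 3.** *Suppose each request needs at most half of its window. Suppose also that, for every interval $I$, the requests with windows in $I$ need total time at most $\nu|I|$. Then EDF on $\mu>12\nu$ unit machines meets all deadlines.*

*Proof.* Let the first miss occur at time $d$. Delete all requests of lower priority than the one that misses. Let $f(x)$ be the time in $[d-x,d)$ during which all machines work. At every other time, all pending requests are served. The missed request therefore gives some $x>0$ with $f(x)\ge x/2$. Let $x^*$ be the largest $x$ with $f(x)\ge x/4$.

Consider a request served in $[d-x^*,d)$ and released at $d-x$, with $x>x^*$. By maximality, $f(x)-f(x^*)<(x-x^*)/4$. The request was thus served for more than $3(x-x^*)/4$ before time $d-x^*$. It needs at most $x/2$, so $x<3x^*$.

All work in $[d-x^*,d)$ therefore belongs to windows inside $[d-3x^*,d)$. This gives $\mu x^*/4\le3\nu x^*$, a contradiction. ∎

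### C. An Overflow Certificate

Put $\beta=2^{-23}$.

**Lemma 4.** *The bucket rule never overflows if every time set $U$ satisfies*
$$\sum_j\big[\,|U\cap I_j|-\beta\ell_j\,\big]_+\le\tfrac{\mu}{2}\,|U|. \tag{3}$$

The proof starts a random particle at the overflow and moves it into the past. The particle collects many windows while its distribution spreads out. A level set of its final density then violates (3).

*Proof.* Suppose the first overflow occurs at $t^*$, and let $1,\dots,n$ be the updates released by then. Keep the decisions made at $t^*$ for a short interval containing no further event. Updates not reached by that scan are off and fill no bucket. Divide the time up to the end of this interval into finitely many *cells*, which are intervals with no event in their interior.

Let $N_j(\omega)$ count the updates of index at least $j$ that are on in cell $\omega$. Then $N_1=\mu$ in the last cell, and $N_{n+1}=0$ everywhere. Let $R_j(B)$ be the union of the cells in which $j$ fills bucket $B$. For fixed $j$, these sets are disjoint subsets of $I_j$, and $N_{j+1}\in B$ throughout $R_j(B)$.

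*Step 1: the particle.* Its state is a cell $\omega$ and a *height* $H\in\{2^i:i\in\mathbb Z\}$. We maintain the invariant
$$\Pr[\text{state}=(\omega,H)]\le|\omega|H. \tag{4}$$
It starts in the last cell, at a height $H_0$ large enough for (4). We process stages $j=1,\dots,n$. Each stage has finitely many outcomes.

At stage $j$, the *box* $(B,H)$ is the set of states with cell in $R_j(B)$ and height $H$. Its *capacity* is $V_j(B)H$. It is *crowded* if its current probability exceeds half its capacity. Consider these events:

- update $j$ is on in the particle's cell;
- the particle lies in a given crowded box (one event per box).

Choose one of largest probability, and call that probability $\alpha_j$. On the chosen event, the particle *adopts* $j$. If $\alpha_j=0$, nothing happens. If $\ell_j=0$, an adoption has type $0$ and the particle stays put.

Otherwise, call a box *roomy* if its capacity is at least $2\alpha_j$. A roomy box is not crowded, by the choice of $\alpha_j$. Its capacity therefore exceeds its probability by at least $\alpha_j$.

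Suppose the particle adopts $j$ in state $(\omega,H)$. Let $B_0,\dots,B_L$ be the path from the root to the leaf $\{N_{j+1}(\omega)\}$. The *type* $e\in\{0,\dots,L+1\}$ of the adoption is the number of roomy boxes among $(B_i,H/2)$. Capacities decrease with depth, so these are the boxes with $i<e$. Put $g_e=16\mu2^{-e}$. The particle acts as follows.

- For type $0$, it stays put.
- For type $1\le e\le L$, it moves to $(B_{e-1},H/2)$ on every $g_e$-th adoption of that type in its own history. Otherwise it stays put.
- For type $L+1$, it always moves, to the lowest roomy box $(B_L,H')$.

The target bucket was full before cell $\omega$ began. This is immediate if $j$ is on in $\omega$. If instead the particle lies in a crowded box $(B_i,H)$, then $(B_i,H/2)$ is not roomy, so $e\le i$. The target block is then a proper ancestor of $B_i$, and ancestors fill first.

Consequently, the cells of the target box precede $\omega$, and their total length equals the bucket's volume. Their total slack in (4) is at least $\alpha_j$. A moving particle chooses among these cells in proportion to their slack. At most $\alpha_j$ probability moves, so (4) is preserved.

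Moves at stages $i\ge j$ go backward in time but never before $r_i\ge r_j$. Hence **the final cell lies in the window of every adopted update**.

*Step 2: there are many adoptions.* Let $Y$ be their number, so that $\mathbb EY=\sum_j\alpha_j$. Let $\omega_j$ be the cell before stage $j$, and let $\omega_{n+1}$ be the final cell. The sequence $N_j(\omega_j)$ starts at $\mu$ and ends at zero.

At stage $j$, it drops by one if $j$ is on in $\omega_j$, which has probability at most $\alpha_j$. A move with target block $B$ lowers it by at most a further $|B|-1$. This is zero for type $L+1$. For the other moving types, $g_e=8|B_{e-1}|$. All moves together thus lower it by at most $Y/8$. Taking expectations gives
$$\mathbb EY\ge8\mu/9. \tag{5}$$

*Step 3: most adoptions end at low height.* Let $\ell_j>0$. After a stage with an adoption of type $e$, the height is less than $8\cdot4^e\alpha_j/\ell_j$. For $e\le L$, this holds because $(B_e,H/2)$ is not roomy. For $e=L+1$, it holds because $(B_L,H'/2)$ is not roomy.

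Set $\theta_j=8\cdot4^8\alpha_j/\ell_j$, or $\theta_j=H_0$ if $\ell_j=0$. Call an adoption of $j$ *good* if the final height is at most $\theta_j$.

Heights never rise, and each move at least halves the height. Adoptions of type at most $8$ are therefore good. An adoption of type $e>8$ is good if $2(e-8)$ moves follow it. This is guaranteed when $2(e-8)g_e$ further adoptions of type $e$ follow it. On every path, the number of adoptions that are not good is thus at most
$$\sum_{e>8}2(e-8)\cdot16\mu2^{-e}=\mu/4. \tag{6}$$

*Step 4: the contradiction.* On each cell $\omega$, let $w=\Pr[\omega_{n+1}=\omega]/|\omega|$, so that $\int w=1$. Put $U_x=\{w>x\}$. Summing (4) over heights at most $\theta_j$ gives
$$\Pr[j\text{ is adopted and good}]\le\int_{I_j}\min\{w,2\theta_j\}
\le2\theta_j\beta\ell_j+\int_0^\infty\big[\,|U_x\cap I_j|-\beta\ell_j\,\big]_+dx .$$
Here $2\theta_j\beta\ell_j\le\alpha_j/8$. Sum over $j$, and use (3), (6) and $\int_0^\infty|U_x|\,dx=1$:
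$$\mathbb EY-\mu/4\le\mathbb EY/8+\mu/2 .$$
Thus $\mathbb EY\le6\mu/7$, which contradicts (5). ∎

### D. The Load of Each Layer

Fix a safe offline schedule. Let $E_{jk}\subseteq I_j$ be the times at which it gives update $j$ a channel of index below $2^k$. Put
$$v_{jk}=|E_{jk}|/|I_j|,\qquad F_j(h)=\sum_{i\le h}\Delta_iv_{ji}.$$
A channel with index in $[2^{k-1},2^k)$ has rate at most $\sigma_k=\sum_{i\ge k}\Delta_i$. Therefore, for every time set $U$,
$$\sum_k\Delta_kv_{jk}\ge\delta_j,\qquad\sum_j|E_{jk}\cap U|\le2^k|U|. \tag{7}$$
The second inequality implies
$$\sum_{j:\,I_j\subseteq U}F_j(h)\,|I_j|\le C_h|U|. \tag{8}$$
Since $\Delta_i/W_i\le4^{-i}$, the split (1) satisfies
$$\sum_{i>h}\Delta_i(1-u_{ji})\le y_j4^{-h}/3. \tag{9}$$

**Lemma 5 (Packing).** *If $b_j=b$, then $F_j(b+1)\ge C_{b+1}/(12\cdot2^b)$. Consequently,*
$$\sum_{j:\,b_j=b,\ I_j\subseteq U}|I_j|\le12\cdot2^b|U|.$$

*Proof.* Let $h=b+1$, so that $y_j\le W_h/2$. By (1) and (7),
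$$F_j(h)\ge\delta_j-\sum_{i>h}\Delta_i=\sum_{i\le h}\Delta_iu_{ji}-\sum_{i>h}\Delta_i(1-u_{ji}).$$
For $i\le h$, we have $u_{ji}\ge2W_i/(3W_h)$. Also,
$$\sum_{i\le h}\Delta_iW_i=\sum_{i\le h}(C_i-C_{i-1})C_i\ge C_h^2/2.$$
Hence $\sum_{i\le h}\Delta_iu_{ji}\ge C_h/(3\cdot2^h)$. By (9), the subtracted sum is at most $C_h/(6\cdot2^h)$. This proves the first claim, and (8) gives the second. ∎

**Lemma 6 (Loose load).** *For every layer $k$ and interval $I$,*
$$\sum_{j:\,b_j>k,\ I_j\subseteq I}u_{jk}|I_j|\le192\cdot2^k|I|.$$

*Proof.* If $b_j=b>k$, then (2) gives
$$u_{jk}\le W_k/W_{b-1}=2^{k-b+1}C_k/C_{b-1}. \tag{10}$$
Call $b$ *steep* if $C_{b+1}\ge2C_{b-1}$. By Lemma 5, base $b$ contributes at most $24\cdot2^k(C_k/C_{b-1})|I|$. Along the steep bases $b>k$ of one parity, $C_{b-1}$ is at least $C_k$ and at least doubles at each step. Steep bases therefore contribute at most $96\cdot2^k|I|$.

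If $b$ is not steep, (10) and Lemma 5 give
$$u_{jk}\le48\cdot2^kC_k\frac{F_j(b+1)}{C_{b+1}^2}
\le48\cdot2^kC_k\sum_i\frac{\Delta_iv_{ji}}{C_{\max\{i,k\}}^2}.$$
Multiply by $|I_j|$ and sum using (7). These bases contribute at most
$$48\cdot2^kC_k\Big(\frac1{C_k}+\sum_{i>k}\frac{C_i-C_{i-1}}{C_i^2}\Big)|I|\le96\cdot2^k|I|,$$
because $(C_i-C_{i-1})/C_i^2\le1/C_{i-1}-1/C_i$. ∎

We turn to tight requests. Given a time set $U$, put $q_j=|U\cap I_j|/|I_j|$. Call $j$ *heavy for $(U,k)$* if
$$b_j\le k,\qquad q_j>0,\qquad q_jW_k\ge16\cdot4^{k-b_j}y_j .$$
The offline schedule must either serve a heavy update during $U$ or compensate on channels above its base rate. The next lemma limits both options.

**Lemma 7 (Heavy updates).** *The updates heavy for $(U,k)$ satisfy $\sum_j|U\cap I_j|\le6\cdot2^k|U|$.*

*Proof.* Let $X_j=\sum_{i\le k}\Delta_i|E_{ji}\cap U|/|I_j|$. By (7), $\sum_jX_j|I_j|\le C_k|U|$. For a heavy update with base $b$,
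$$X_j\ge q_j\sum_{i=b}^k\Delta_i-\sum_{i\ge b}\Delta_i(1-v_{ji}).$$
By (2), the first term is at least
$$q_j(C_k-C_{b-1})2^{-k}\ge q_jC_k2^{-k}-2\cdot4^{-b}y_j.$$
By (1), (7) and (9), the subtracted sum is at most
$$F_j(b-1)+\sum_{i\ge b}\Delta_i(1-u_{ji})\le F_j(b-1)+\tfrac43\,4^{-b}y_j.$$
Heaviness gives $4^{-b}y_j\le q_jC_k2^{-k}/16$. Hence
$$X_j+F_j(b-1)\ge\tfrac23\,q_jC_k2^{-k}.$$

The updates with $X_j\ge q_jC_k2^{-k}/3$ contribute at most $3\cdot2^k|U|$. Every other heavy update has $F_j(b-1)\ge q_jC_k2^{-k}/3$, which forces $C_{b-1}>0$.

Fix such a base $b$. Heaviness and (2) give
$$q_j\ge z_0:=8\cdot2^{k-b}C_{b-1}/C_k .$$
Group these updates by $q_j\in[z,2z)$, where $z=2^az_0\le1$ and $a\ge0$ is an integer. By Lemma 2 with $\lambda=1/z$, the windows of one group lie in a set of length at most $2|U|/z$. By (8), the group contributes at most
$$\frac{3\cdot2^k}{C_k}\cdot C_{b-1}\cdot\frac{2|U|}z=\tfrac34\,2^{b-a}|U|.$$
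Summing over $a\ge0$ and $b\le k$ gives at most $3\cdot2^k|U|$. ∎

**Lemma 8 (Tight load).** *For every layer $k$ and time set $U$,*
$$\sum_{j:\,b_j\le k}\big[\,|U\cap I_j|-\beta(1-u_{jk})|I_j|\,\big]_+\le2^{k+16}|U|.$$

*Proof.* For a base $b$ and $\theta>0$, define a *band* to be the set of updates with
$$b_j=b,\qquad\theta y_j\le q_jW_b<2\theta y_j.$$
We first show that each band satisfies
$$\sum_j|U\cap I_j|\le780\cdot2^b|U|. \tag{11}$$
If $\theta\ge16$, the band is heavy for $(U,b)$ and Lemma 7 applies. Otherwise, take $U'$ from Lemma 2 with $\lambda=16/\theta$, and split the band in two.

- If $\lambda q_j<1$, then $|U'\cap I_j|\ge\lambda|U\cap I_j|$ and $j$ is heavy for $(U',b)$. These updates contribute at most $6\cdot2^b|U'|/\lambda\le12\cdot2^b|U|$.
- If $\lambda q_j\ge1$, then $I_j\subseteq U'$. Moreover, $q_j<2\theta=32/\lambda$ by (2). By Lemma 5, these updates contribute at most $(32/\lambda)\cdot12\cdot2^b|U'|\le768\cdot2^b|U|$.

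This proves (11).

Now take an update that has a positive term in the lemma and is not heavy for $(U,k)$. Write $a=k-b_j$. Then $y_j>0$ and $1-u_{jk}\ge y_j/(2W_k)$, so
$$2^{-24}<q_jW_k/y_j<2^{4+2a}.$$
For fixed $a$, these updates lie in $28+2a$ bands of base $k-a$. Together with Lemma 7, this bounds the total by
$$\Big(6+780\sum_{a\ge0}(28+2a)2^{-a}\Big)2^k|U|=46806\cdot2^k|U|\le2^{k+16}|U|.\qquad∎$$

### E. The Main Theorem

**Theorem 1 (Constant expansion on unequal channels).** *Let $K=2^{20}$. For every $m$, all fixed rates $s_1,\dots,s_m$ and every trace satisfying Assumptions 1–2, Algorithm 1 meets every deadline on the $(K,1)$-system.*

*Proof.* Fix a layer $k$ with $\Delta_k>0$. Lemmas 3 and 6 show that EDF completes the loose requests, since $12\cdot192<2^{12}$. Lemmas 4 and 8 show that the bucket rule does not overflow. Every update $j$ is therefore on in layer $k$ for time at least $u_{jk}|I_j|$.

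At most $2^{k+12}+2^{k+17}<K2^{k-2}$ updates are on in this layer at once. Since $\Delta_k>0$, we have $2^{k-1}\le m$. The range $(2^{k-2},2^{k-1}]$ thus contains at least $2^{k-2}$ channels, each of rate at least $\sigma_k$. These ranges are disjoint, so step 3 of the algorithm can always be carried out.

If $k$ is the least layer in which $j$ is on, its rate is at least $\sigma_k=\sum_{i\ge k}\Delta_i$. This covers all layers in which it is on. Its total service is therefore at least $\sum_k\Delta_ku_{jk}|I_j|=p_j$. ∎

Equal rates are the case of a single non-zero layer, which is the setting of [3]–[6]. Because $K$ is independent of the rate profile, the theorem also applies to channels on which updates transmit simultaneously.

**Corollary 1 (Bandwidth without power).** *Let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. Each update reveals an integer weight $P_j\ge1$ at release, and the total weight of open windows never exceeds a known $m$. Write $P(S)=\sum_{j\in S}P_j$. Suppose all deadlines can be met by piecewise constant rates satisfying*
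$$\sum_{j\in S}x_j(t)\le\varphi(P(S))\quad\text{for all }S.$$
*Then they can be met causally under the constraints $\sum_{j\in S}x_j(t)\le K\varphi(P(S)/K)$, with $K=2^{20}$.*

*Proof.* Put $s_i=\varphi(i)-\varphi(i-1)$ for $i\le m$. Cut update $j$ into $P_j$ equal parts, each with offline rate $x_j/P_j$. The inequality $\sum_jn_jx_j/P_j\le\varphi(\sum_jn_j)$ holds at the vertices of $\prod_j[0,P_j]$. By concavity it holds throughout that box.

Any $n$ parts therefore have total rate at most $s_1+\dots+s_n$. This is exactly the condition for realizing the rates by preemptive time-sharing [15]. Apply Theorem 1 to the parts. The parts of $S$ occupy at most $P(S)$ channels. By concavity, the fastest $P(S)$ channels of the $(K,1)$-system have total rate at most $K\varphi(P(S)/K)$. ∎

For $\varphi(x)=W\log_2(1+x/(WN_0))$, the first region is the capacity region of a Gaussian multiple-access channel with bandwidth $W$ and received powers $P_j$ [16]. The second is that of the same channel with bandwidth $KW$ and unchanged powers.

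### F. Matching Bounds Under Adversarial Fading

**Theorem 2.** *In the fading model, the following hold for the $(K,\gamma)$-system.*

1. *If $\gamma\ge2$ and $K\gamma^2\ge8m$, a deterministic causal scheduler is safe on every trace satisfying Assumption 2.*
2. *If a causal scheduler is safe on every such trace, then $K\gamma^2\ge(m-1)/6$. This holds even when all rates lie in $[0,1]$.*

*Proof of part 1.* Let $S_t(i)$ be the sum of the $i$ largest rates in slot $t$. Put $g=\min\{m,\lfloor\gamma/2\rfloor\}$ and $n=Kg$. Then $\gamma\ge2g$. Also $n\gamma\ge2m$, because either $g=m$ or $g\ge\gamma/4$.

Use the $K$ copies of the $g$ currently fastest channels. Rotating updates among them simulates $n$ equal machines of rate $a_t=\gamma S_t(g)/g$. Run EDF on these machines. Its decisions within a slot are known at the start of the slot, so one full rotation between consecutive decisions implements it exactly.

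The offline rates satisfy
$$S_t(1)\le a_t/2,\qquad S_t(m)\le\frac mgS_t(g)=\frac{m}{\gamma}a_t\le n\,a_t/2 .$$
Introduce a clock that advances by $a_t/2$ during slot $t$. In each slot, an update's offline service is at most the clock increment. The total service is at most $n$ times that increment. McNaughton's wrap-around rule [14] therefore makes the trace feasible on $n$ unit machines in this clock.

The simulated machines have speed two in this clock. Phillips et al. [3] prove that EDF on $n$ machines of speed at least $2-1/n$ meets all deadlines of any instance feasible on $n$ unit machines. EDF uses only the order of the deadlines, so it needs no future clock values.

*Proof of part 2.* Assume $m\ge2$ and put $Q=\lceil2\gamma\rceil$. In the *base trace*, one channel has rate $1$ and the other $m-1$ have rate $1/Q$. There are $m-1$ streams. At each multiple of $Q^c$ in $[0,Q^{m-1})$, stream $c\in\{1,\dots,m-1\}$ releases an update of size $Q^{c-1}$, due $2Q^c$ later. A slow channel dedicated to stream $c$ completes each update within its period of length $Q^c$. The base trace is thus feasible.

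We claim that a safe scheduler must finish each update $j$ of stream $c$ by time $t=r_j+Q^{c-1}$. Consider the trace that agrees with the base trace before $t$ and has no releases from $t$ on. In it, all rates are $0$ on $[t,d_j)$ and $1$ afterwards.

This trace is feasible. Serve $j$ on the fast channel, and serve every other update on its stream's slow channel. By time $t$, all released updates of streams $c'\le c$ are complete. A stream $c'>c$ has at most one unfinished update, whose period ends no earlier than $r_j+Q^c$. Its deadline is therefore at least
$$d_j+Q^{c'}-Q^c\ge d_j+Q^{c'-1},$$
so it can finish after the outage. The scheduler cannot distinguish the two traces before $t$, which proves the claim.

A boosted slow channel has rate at most $1/2$. To finish in time, update $j$ must therefore hold a copy of the fast channel for at least $Q^{c-1}/(2\gamma)$. Summing over the base trace gives
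$$(m-1)\frac{Q^{m-2}}{2\gamma}\le KQ^{m-1}.$$
Since $Q\le3\gamma$, we obtain $K\gamma^2\ge(m-1)/6$. ∎

The lower bound uses finitely many traces, so it also holds for randomized schedulers that are safe almost surely. Its horizon is exponential in $m$.

### G. No-Regret Learning Without Viability

Consider $N$ sensors that sample as in Lemma 1, over $T$ slots with $\|s(t)\|_2\le\bar s$. Let $x_t\in\mathbb R^N$ be the service offered to them in slot $t$. After the slot, a loss $f_t$ is revealed. It is convex, $G$-Lipschitz and nonincreasing in each coordinate.

Let $\mathcal Z$ be the set of nonnegative $N\times m$ matrices with row and column sums at most one. These are the time-sharing allocations of the original channels.

**Corollary 2.** *Under Assumptions 1–2, add one copy of each channel to the system of Theorem 1 or Theorem 2(1). Then a causal scheduler meets every peak-AoI deadline and guarantees*
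$$\sum_{t=1}^Tf_t(x_t)-\min_{Z\in\mathcal Z}\sum_{t=1}^Tf_t(Zs(t))\le G\bar s\sqrt{2mT}.$$

*Proof.* Run online gradient descent on $Z\mapsto f_t(Zs(t))$. The domain has diameter at most $\sqrt{2m}$, and subgradients have norm at most $G\bar s$. With the standard horizon-tuned step size, the iterates $Z_t$ have regret at most $G\bar s\sqrt{2mT}$ [12].

Realize $Z_t$ on the additional copy as a convex combination of matchings. Run the safe scheduler independently on the other copies. Each sensor has at most one open update, and at each instant it takes the faster of the channels offered to it. Deadlines are met, so Lemma 1 gives AoI safety. Also $x_t\ge Z_ts(t)$ coordinatewise, so $f_t(x_t)\le f_t(Z_ts(t))$. ∎

The comparator uses the original channels and need not be safe itself.

## VI. Conclusion

Offline feasibility can replace viability as the premise for hard AoI safety, at a price in resources that we have determined up to constants. For any fixed rates, a constant number of channel copies suffices. Under adversarial fading with $\gamma\ge2$, the price is $K\gamma^2=\Theta(m)$. The constant $2^{20}$ is unoptimized and far too large for deployment. The best constant, the fading trade-off on polynomial horizons, and sensor-dependent rate profiles remain to be studied.
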